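# Learning Nested Halfspaces Without a Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

A regression function is a *nested halfspace function* if each of its superlevel sets is a halfspace. The halfspaces need not be parallel. Kalai (2007) learned these functions on the Euclidean ball in time polynomial in their Lipschitz constant, which plays the role of an inverse margin. We remove the Lipschitz assumption. On the unit $\ell_p$ ball in $\mathbb R^d$, for any fixed $1<p<\infty$, we learn every nested halfspace function under every distribution in polynomial time, from $\mathrm{poly}(d,1/\varepsilon)$ examples. The proof constructs a weak learner that succeeds on every restriction of the distribution and applies the level set boosting of Globus-Harris et al. (2023). We then give a polynomial time online algorithm with total absolute error $\tilde O((d^2b)^{1/3}T^{2/3})$ on any $T$ points with $b$-bit coordinates, and show that this is optimal up to logarithmic factors in all three parameters. Finally, we show that the shape of the domain matters: for $p\in\{1,\infty\}$, no efficient statistical query algorithm exists.

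## 1 Introduction

The Perceptron algorithm learns a halfspace in time polynomial in the inverse margin, and linear programming learns a halfspace with no margin at all. Kalai (2007) proved an analogue of the first statement for a natural real valued generalization of halfspaces. His theorem leaves open whether the second statement has an analogue too. We show that it does, using the connection between multicalibration and boosting found by Globus-Harris et al. (2023).

**Nested Halfspaces.** Let $f^*(x)=\mathbb E[y\mid x]$ on a convex domain $K$, and suppose that every set $\{x\in K:f^*(x)>t\}$ is cut out by a halfspace. When the halfspaces are parallel, $f^*(x)=u(\langle w,x\rangle)$ is a monotone single index model. In general the normal vector turns as $t$ changes, so there is no single direction to find.

A standard example is binary quantile regression (Manski, 1975; Kordas, 2006). We observe only the sign of a latent variable whose conditional quantiles are affine in $x$, vary continuously with the quantile level, and do not cross on $K$. Then $f^*(x)>t$ exactly when the $(1-t)$-quantile is positive at $x$.

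Kalai's algorithm takes time polynomial in the Lipschitz constant of $f^*$. It gives no guarantee when $f^*$ jumps. Even for a single halfspace on points with $b$-bit coordinates, the best Lipschitz constant can be exponential in $db$.

**Boosting on Level Sets.** Globus-Harris et al. (2023) characterize multicalibration as the absence of swap regret: on no level set of the model can a hypothesis improve the squared error. They show that this implies Bayes optimality when the hypotheses can weakly learn $f^*$ on every subset of the domain. Their algorithm, LSBoost, calls the weak learner only on restrictions of the original distribution, with the original labels.

This last property is the one we need. The residual between a nested halfspace function and a model has no useful structure. Restricting to a set of features leaves $f^*$ unchanged. Moreover, on the level set where the model predicts $v$, only two of the halfspaces matter: one just above $v$ and one just below.

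### 1.1 Our Results

Let $K$ be the unit $\ell_p$ ball with $1<p<\infty$. Kalai's setting is $p=2$.

In Section 3 we study two level sets at a time. Two hyperplanes that do not cross in $K$ become parallel after dividing by a suitable positive affine function. This *normalizer* is unknown and has $d$ free parameters. We show that, up to a constant factor on the data, it is determined by one data point and one scale. It can therefore be found by enumeration.

In Section 4 we turn this into a weak learner and boost it. The result is a polynomial time learner for every distribution. Its sample size depends on neither a margin nor the precision of the examples (Theorem 4.1).

In Section 5 we obtain the optimal online rate in polynomial time: the total absolute error is $\tilde\Theta((d^2b)^{1/3}T^{2/3})$ (Theorems 5.1 and 5.6). Consequently, $L$-Lipschitz nested halfspace functions can be learned from $\tilde O(d^2\log L/\varepsilon^3)$ examples in time polynomial in $\log L$. This improves the dependence on $L$ exponentially.

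In Section 6 we show that on the cube and on the $\ell_1$ ball, statistical query algorithms need complexity $d^{\Omega(\log d/\log\log d)}$ to reach inverse polynomial error. This holds even for functions with three values. The phenomenon has no counterpart for single index models, which extend to all of $\mathbb R^d$ and so do not depend on the domain.

We do not determine the optimal dependence on $d$ for i.i.d. examples, and our hardness result applies only to statistical query algorithms.

### 1.2 Additional Related Work

We work in the probabilistic concept model of Kearns and Schapire (1994). Boosting by splitting and merging level sets goes back to Mansour and McAllester (2002). Kalai (2004, 2007) extended it to regression. To our knowledge, Kalai (2007) has remained the best distribution free guarantee for nested halfspaces. His sample size is independent of the dimension, which is impossible without a margin.

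Lipschitz single index models are learned by the Isotron and its successors (Kalai and Sastry, 2009; Kakade et al., 2011; Gollakota et al., 2023; Hu et al., 2024). Wang et al. (2025) allow discontinuous links under Gaussian features. All of these assume one index direction.

Margins were removed from noisy halfspace classification by rescaling the data (Blum et al., 1998; Diakonikolas et al., 2019, 2021; Chen et al., 2020). The rescaling in Section 4 is the leverage reduction of Cohen et al. (2015).

Garg et al. (2024) carried the swap regret view of multicalibration to the online setting. Our online algorithm borrows three known devices: randomizing between adjacent predictions (Foster, 1999; Gupta et al., 2022), log-concave exponential weights (Kalai and Vempala, 2002), and a variant of the cover tree (Beygelzimer et al., 2006). The quantity $d^2b$ is familiar from mistake bounds for halfspaces (Maass and Turán, 1994). Section 6 uses the correlation method of Feldman et al. (2017). The closest hardness result we know is for Massart noise (Diakonikolas and Kane, 2022), where only one level set is required to be a halfspace.

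## 2 Preliminaries

Let $K=\{x\in\mathbb R^d:\|x\|_p\le1\}$. Labels lie in $[0,1]$. Until Section 6, $p\in(1,\infty)$ is a fixed rational number, and all constants may depend on it. Unmarked norms are Euclidean. We write $\bar x=(1,x)$, so affine functions have the form $\langle\theta,\bar x\rangle$. A point has *$b$ bits* if its coordinates are multiples of $2^{-b}$. The notation $\tilde O$ hides powers of logarithms of the parameters.

**Definition 2.1 (Nested Halfspace Function).** A function $f^*:K\to[0,1]$ is a *nested halfspace function* if for every real $t$ there is an affine function $\ell$, possibly constant, such that $\{x\in K:f^*(x)>t\}$ equals $K\cap\{\ell>0\}$ or $K\cap\{\ell\ge0\}$.

**Definition 2.2 (Bayes Optimality).** Let $f^*(x)=\mathbb E[y\mid x]$. A model $f$ is *$\varepsilon$-approximately Bayes optimal* if its excess squared error, $\mathbb E[(f(x)-f^*(x))^2]$, is at most $\varepsilon$.

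Examples are given in binary, and running time is measured in their length. We describe algorithms in exact arithmetic. The only irrational operations are fixed powers and roots, and computing them to polynomially many bits changes only constants.

We use two published results.

**Fact 2.3 (Goldberg and Jerrum, 1995; Pollard, 1984).** Consider a class of $[0,1]$-valued functions with $k$ real parameters. Suppose that for each $x$ and $t$, the condition $h(x)>t$ is a Boolean combination of $O(1)$ polynomial inequalities of degree $O(1)$ in the parameters. Then with probability $1-\delta$, a sample of size $\mathrm{poly}(k,1/\nu,\log(1/\delta))$ estimates the squared error of every $h$ in the class to within $\nu$.

**Fact 2.4 (Lovász and Vempala, 2006, 2007).**

1. If $u$ is a linear function of a log-concave random vector and $\varsigma^2=\mathbb Eu^2$, then $\Pr[|u|>t\varsigma]\le2e^{-t/C}$ for all $t\ge0$, with an absolute constant $C$.
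2. If $\Psi$ is concave, $M$-Lipschitz and efficiently computable on $[-R,R]^n$, with $R,M\ge2$, then the density proportional to $e^\Psi$ can be sampled to total variation distance $\delta$ in time $\mathrm{poly}(n,\log(RM),1/\delta)$.

## 3 A Description of Pairs of Level Sets

Fix a nested halfspace function $f^*$, a value $v$, a width $\Delta>0$, and $b$-bit points $x_1,\dots,x_n\in K$. Let $X$ be the set of these points. Call $x\in X$ *high* if $f^*(x)>v+\Delta$, *low* if $f^*(x)\le v-\Delta$, and *near* otherwise.

**Definition 3.1.** Let $\kappa\ge1$. A positive function $c$ on $X$ is a *$\kappa$-normalizer* if there is an affine $\ell$ such that $\ell/c\ge1$ on high points, $\ell/c\le-1$ on low points, and $|\ell/c|\le\kappa$ on near points.

Let $V(x)_i=\mathrm{sign}(x_i)|x_i|^{p/2}$ be the Mazur map from $K$ to the Euclidean ball. It is the identity when $p=2$. Define
$$c_{a,r}(x)=1-\|V(x)\|^2+\|V(x)-a\|^2+r^2 .$$
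Let $J=\lceil p(b+1)\rceil$ and $r_j=4^{-j}$. The *candidates* are the $nJ$ functions $c_{(i,j)}=c_{V(x_i),r_j}$ with $i\in[n]$ and $j\in[J]$.

**Theorem 3.2.** *There is a constant $\kappa$ such that some candidate is a $\kappa$-normalizer. The corresponding $\ell$ can be chosen with coefficients of magnitude $2^{O(d(b+\log d))}$.*

*Proof.* We use the following observation repeatedly. If $c$ is a $\kappa$-normalizer and $c'/c$ varies over $X$ by a factor of at most $\kappa'$, then $c'$ is a $\kappa\kappa'$-normalizer. We first find an exact normalizer.

**Lemma 3.3.** *Some affine function that is positive on all of $K$ is a $1$-normalizer.*

*Proof.* The sets $\{f^*>v+\Delta\}$ and $\{f^*\le v-\Delta\}$ are disjoint subsets of $K$, each cut out by a halfspace. Shrink any open halfspace to a closed one containing the same points of $X$. This gives affine functions $\ell_+,\ell_-$ that on $X$ are nonnegative exactly at the high and low points respectively, with $\min(\ell_+,\ell_-)<0$ on $K$.

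By compactness and the minimax theorem, some convex combination of $\ell_+$ and $\ell_-$ is negative on $K$. Since the inequality is strict, both weights can be taken positive. After rescaling, $c=-(\ell_++\ell_-)$ is positive on $K$. Put $\ell=\ell_+-\ell_-$. Then $\ell-c=2\ell_+$ and $\ell+c=-2\ell_-$, which gives the three required inequalities. ∎

The next lemma is where we use the curvature of $K$. Its pointwise inequality is a known refinement of Young's inequality (Aldaz, 2008).

**Lemma 3.4.** *If $c$ is affine and positive on $K$, there are $a$ with $\|a\|<1$ and $\sigma\in(0,1]$ such that $c/c_{a,\sigma}$ varies over $K$ by at most a constant factor.*

*Proof.* Let $1/p+1/q=1$ and $P=\max(p,q)$. Up to scaling, $c(x)=1-\langle w,x\rangle$ with $\|w\|_q<1$. Put $a_i=\mathrm{sign}(w_i)|w_i|^{q/2}$ and $\sigma^2=1-\|a\|^2$. Then
$$c(x)=\frac{1-\|V(x)\|^2}{p}+\frac{\sigma^2}{q}+\sum_iY_i,\qquad Y_i=\frac{V(x)_i^2}{p}+\frac{a_i^2}{q}-w_ix_i .$$
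It suffices to show that $Y_i$ lies between $1/(2P)$ and $2$ times $(V(x)_i-a_i)^2$. Write $U=|V(x)_i|$ and $W=|a_i|$, so that $|w_ix_i|=U^{2/p}W^{2/q}$.

Suppose $w_ix_i\ge0$, and by symmetry let $p\ge2$. The weighted AM–GM inequality gives
$$Y_i-\tfrac1p(U-W)^2=\tfrac2pUW+\left(1-\tfrac2p\right)W^2-U^{2/p}W^{2/q}\ge0 .$$
Let $Y_i'=U^2/q+W^2/p-U^{2/q}W^{2/p}\ge0$. By AM–GM again, $Y_i+Y_i'\le(U-W)^2$.

Suppose instead $w_ix_i<0$. Then $(U^2+W^2)/P\le Y_i\le2(U^2+W^2)$, while $(V(x)_i-a_i)^2=(U+W)^2$. The claim holds in both cases. ∎

So $c_{a,\sigma}$ is an $O(1)$-normalizer. We now move its center to a data point. Let $z\in X$ minimize $\|V(z)-a\|$, and put $r^2=\|V(z)-a\|^2+\sigma^2$. For $x\in X$,
$$\|V(x)-V(z)\|\le2\|V(x)-a\|,\qquad \|V(x)-a\|^2\le2\|V(x)-V(z)\|^2+2\|V(z)-a\|^2 .$$
Hence $c=c_{V(z),r}$ satisfies $c_{a,\sigma}/2\le c\le5c_{a,\sigma}$ on $X$. It is therefore a $\kappa_0$-normalizer for a constant $\kappa_0$. Let $\ell$ be its affine function.

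Next we bound the scale from below. Let $\eta=r_J^2$. Distinct $b$-bit points have images under $V$ at distance at least $2^{-p(b+1)}$, so $c(x)\ge3\eta$ for $x\in X\setminus\{z\}$. Let $\ell'$ be $\ell+\eta$, $\ell-\eta$ or $\ell$, according to whether $z$ is high, low or near. Then $2\ell'$ shows that $c+\eta$ is a $2\kappa_0$-normalizer. The new scale $\sqrt{r^2+\eta}$ lies in $[r_J,3]$, so it is within a factor $16$ of $r_j$ for some $j\in[J]$. This gives the candidate.

Finally, the valid coefficient vectors form a nonempty polyhedron. After multiplication by $2^b$, its constraint matrix has integer entries of magnitude at most $2^b$, and its right hand sides have magnitude at most $6\kappa2^b$. Some point of the polyhedron solves a nonsingular square subsystem and has its other coordinates zero. Cramer's rule gives the stated bound. ∎

## 4 An Algorithm (For Learning From Any Distribution)

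**Theorem 4.1.** *Fix any distribution on $K\times[0,1]$ whose regression function $f^*$ is a nested halfspace function. There is an algorithm, independent of the distribution, that draws $\mathrm{poly}(d,1/\varepsilon,\log(1/\delta))$ examples, runs in time polynomial in their total length, and with probability $1-\delta$ outputs an efficiently computable model that is $\varepsilon$-approximately Bayes optimal.*

The ratio $\ell/c$ from Theorem 3.2 is correlated with the label, but a few examples may account for almost all of its norm. The weak learner shrinks those examples before fitting. Let $b$ be the precision of its sample, and let $R$ be the coefficient bound of Theorem 3.2.

**Algorithm 1: WeakLearn$((x_i,y_i)_{i\le n},\varepsilon)$**

Let $\alpha=32(d+1)/(\varepsilon n)$ and $\rho=1/((d+1)R^2)$. Let $\hat\mu$ be the average label. For each candidate $c$:

1. Put $z(x)=\bar x/c(x)$, $z_i=z(x_i)$ and $w_i=1$. Maintain $M=\rho I+\sum_iw_i^2z_iz_i^\top$.
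2. While some $i$ has leverage $w_i^2z_i^\top M^{-1}z_i>\alpha$, halve $w_i$.
3. Put $s(x)=\min\{1,\sqrt\alpha/\|M^{-1/2}z(x)\|\}$ and $\psi(x)=s(x)M^{-1/2}z(x)/\sqrt\alpha$.
4. Compute $\xi=\frac1n\sum_i(y_i-\hat\mu)\psi(x_i)$.

For the candidate with the largest $\|\xi\|$, output $h(x)=\hat\mu+\langle\xi,\psi(x)\rangle$, truncated to $[0,1]$.

The leverage of $i$ is at most $w_i^2\|z_i\|^2/\rho$, and $c\ge r_J^2$. So each weight is halved only polynomially many times.

### 4.1 Analysis as a Weak Learner

**Lemma 4.2.** *There is $\gamma=\Theta(\varepsilon^4/d^2)$ such that the following holds with $\nu=\varepsilon\gamma/4$ and $n=\mathrm{poly}(d,1/\varepsilon,\log(1/\delta))$. For every distribution as in Theorem 4.1, with probability $1-\delta$,*
$$\mathbb E[(h(x)-y)^2]\le\mathrm{Var}(y)+\nu-\gamma\cdot\mathbf 1[\mathrm{Var}(f^*)\ge\varepsilon].$$

*Proof.* Since $\|\psi\|\le1$, the empirical squared error of $h$ is at least $\|\xi\|^2$ below that of the best constant. Before truncation, every possible output has the form
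$$\hat\mu+\frac{\langle\theta,\bar x\rangle}{\max\{c_{a,r}(x),\sqrt{\bar x^\top A\bar x}\}}$$
with $A$ positive semidefinite. Fact 2.3 applies with $O(d^2)$ parameters. So with high probability, $\mathbb E[(h-y)^2]\le\mathrm{Var}(y)+\nu-\|\xi\|^2$. It remains to show that $\|\xi\|^2\ge\gamma$ for some candidate when $\mathrm{Var}(f^*)\ge\varepsilon$.

Let $\mu=\mathbb Ey$ and $e_i=f^*(x_i)-\mu$. Since $\mathbb E|f^*-\mu|\ge\varepsilon$, with high probability $\sum_i|e_i|\ge\varepsilon n/2$. Apply Theorem 3.2 with $v=\mu$ and $\Delta=\varepsilon/(16\kappa)$. It provides a candidate and a coefficient vector $\theta$. Write $h_i=\langle\theta,z_i\rangle$ and $s_i=s(x_i)$, and note that $s_i\ge w_i$.

The matrix $M$ only decreases during Step 2. So an index that was ever halved ends with leverage above $\alpha/4$. The leverages sum to at most $d+1$, so at most $\varepsilon n/8$ indices have $w_i<1$.

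Let $S$ be the sum of $s_ie_ih_i$ over high and low points. Every term is nonnegative, and a term with $w_i=1$ is at least $|e_i|$. The terms with $w_i=1$ alone therefore give
$$S\ge\varepsilon n/2-\Delta n-\varepsilon n/8\ge\varepsilon n/4 .$$
Near points contribute at least $-\kappa\Delta n\ge-S/4$ to $\sum_is_ie_ih_i$. Also $\sum_is_i|h_i|\le S/\Delta+\kappa n\le5S/(4\Delta)$. Together,
$$\sum_is_ie_ih_i\ge\frac\Delta2\sum_is_i|h_i|. \tag{1}$$

Write $\|\theta\|_M=\|M^{1/2}\theta\|$. Some high or low point has $w_i=1$, so $\rho\|\theta\|^2\le1\le\sum_iw_i^2h_i^2$. The leverage bound gives $w_i|h_i|\le\sqrt\alpha\|\theta\|_M$. Therefore
$$\|\theta\|_M^2\le2\sum_iw_i^2h_i^2\le2\sqrt\alpha\,\|\theta\|_M\sum_is_i|h_i|. \tag{2}$$
For the unit vector $\omega=M^{1/2}\theta/\|\theta\|_M$, (1) and (2) give
$$\frac1n\sum_ie_i\langle\omega,\psi(x_i)\rangle=\frac{\sum_is_ie_ih_i}{n\sqrt\alpha\|\theta\|_M}\ge\frac{\Delta}{4\alpha n}=\frac{\Delta\varepsilon}{128(d+1)}.$$
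Define $\gamma$ so that the right hand side is $2\sqrt\gamma$. Both $\omega$ and $\psi$ are determined by the features of the sample. By Hoeffding's inequality, with high probability, replacing $e_i$ by $y_i-\hat\mu$ changes the left hand side by at most $\sqrt\gamma$. Hence $\|\xi\|\ge\sqrt\gamma$. ∎

### 4.2 Analysis of Boosting

We now run LSBoost with Algorithm 1 as its regression routine. The argument is that of Globus-Harris et al. (2023). We repeat it because our improvement $\gamma$ is smaller than the variance threshold $\varepsilon$.

*Proof of Theorem 4.1.* Let $m=\lceil1/\nu\rceil$ and $f_0=0$. In round $t$, draw a fresh sample. Run Algorithm 1 on each level set of $f_t$ that receives at least $n$ examples, and replace $f_t$ there by the output. Round to the nearest multiple of $1/m$ to obtain $f_{t+1}$.

Conditioning on $f_t(x)=v$ does not change the regression function. So with a polynomial sample, the conclusion of Lemma 4.2 holds on every level set of mass at least $\nu/(m+1)$, in every round, with probability $1-\delta$.

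Consider such a level set, with label mean $\mu_v$. Its excess error is $E_v=(\mu_v-v)^2+\mathrm{Var}(f^*\mid f_t=v)$. The update lowers its error by at least
$$(\mu_v-v)^2+\gamma\mathbf 1[\mathrm{Var}(f^*\mid f_t=v)\ge\varepsilon]-\nu\ \ge\ \gamma(E_v-\varepsilon)-\nu .$$
The other level sets have total mass at most $\nu$, and on each of them this bound fails by at most $2$. Rounding costs at most $1/m\le\nu$. So the overall excess error $\mathcal E_t$ satisfies
$$\mathcal E_{t+1}\le\mathcal E_t-\gamma(\mathcal E_t-\varepsilon)+4\nu,\qquad\text{that is,}\qquad \mathcal E_{t+1}-2\varepsilon\le(1-\gamma)(\mathcal E_t-2\varepsilon).$$
After $\lceil\gamma^{-1}\ln(1/\varepsilon)\rceil$ rounds it is at most $3\varepsilon$. Rescaling $\varepsilon$ completes the proof. ∎

## 5 An Algorithm (For Online Prediction at the Optimal Rate)

Now let $x_1,\dots,x_T\in K$ be arbitrary $b$-bit points, fixed in advance and unknown to the learner. In round $t$ the learner sees $x_t$, predicts $v_t$, and then sees $y_t$. The labels are independent of each other and of the learner's coins.

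**Theorem 5.1.** *For every integer $4\le m\le T$, there is a randomized algorithm running in time $\mathrm{poly}(d,b,T)$ with the following guarantee. If $f^*$ is a nested halfspace function on $K$ and $|\mathbb Ey_t-f^*(x_t)|\le1/m$ for all $t$, then*
$$\mathbb E\sum_{t=1}^T|v_t-f^*(x_t)|\le\tilde O\!\left(T/m+d^2b\,m^2\right).$$
*In particular, when $\mathbb Ey_t=f^*(x_t)$, error $\tilde O((d^2b)^{1/3}T^{2/3})$ is achievable in polynomial time.*

The algorithm has two components. The first addresses the fact that the right candidate may be centered at a point that has not yet arrived.

**A Tree of Candidates.** The root is $(1,0)$, with function $c_{(1,0)}=c_{V(x_1),1}$. The nodes $(i,1),\dots,(i,J)$ are created in round $i$. The parent of $(i,j)$ is $(i',j-1)$, where $i'\le i$ is the smallest index with $\|V(x_{i'})-V(x_i)\|\le2r_{j-1}$. For $j=1$ this is always the root. For a node $e$, let $e(t)$ be its deepest ancestor, possibly $e$ itself, that exists in round $t$.

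**Lemma 5.2.** *For every node $e$ and round $t$, the values $c_{e(t)}(x_t)$ and $c_e(x_t)$ agree up to an absolute constant factor.*

*Proof.* Write $V_i=V(x_i)$. Let $e=(i,j)$ have ancestors $(i_l,l)$ for $l\le j$, and let $e(t)=(i_l,l)$ with $l<j$. Summing a geometric series gives $\|V_{i_{l'}}-V_i\|\le3r_{l'}$ for every $l'$. Put $D=\|V_t-V_i\|+r_j$ and $D'=\|V_t-V_{i_l}\|+r_l$.

We claim that $D\ge r_{l+1}$. This is clear if $l=j-1$. Otherwise $t<i_{l+1}$, so the minimality of $i_{l+1}$ gives $\|V_t-V_{i_{l+2}}\|>2r_{l+1}$. Then $\|V_t-V_i\|\ge2r_{l+1}-3r_{l+2}\ge r_{l+1}$.

Thus $D'\le D+4r_l\le17D$ and $D\le D'+3r_l\le4D'$. Up to a factor of two, the two values in the lemma are $1-\|V_t\|^2+D'^2$ and $1-\|V_t\|^2+D^2$. ∎

**Regressors.** The second component competes with linear functions that may be exponentially large. Let $\beta$ be a large absolute constant. For $\tau\le1/(8\beta)$ define the convex Huber penalty
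$$\phi_\tau(u)=\begin{cases}\beta u^2&|u|\le\tau,\\ \beta(2\tau|u|-\tau^2)&|u|>\tau.\end{cases}$$
It satisfies $\beta\min(u^2,\tau^2)\le\phi_\tau(u)\le\min(\beta u^2,2\beta\tau|u|)$.

Take $R=2^{O(d(b+\log d))}$ sufficiently large. A *$\tau$-regressor* stores a list of pairs $(a,z')$. The list defines a log-concave density on $\theta\in[-R,R]^{d+1}$, proportional to $e^{\Psi(\theta)}$, where
$$\Psi(\theta)=\sum_{(a,z')}\big[a\langle\theta,z'\rangle-\phi_\tau(\langle\theta,z'\rangle)\big].$$
On receiving a feature vector $z$, the regressor chooses a scale $s\in(0,1]$ and an output $g\in[-1/4,1/4]$. Write $u=s\langle\theta,z\rangle$ and $\varsigma^2=\mathbb Eu^2$ under the density. We require
$$\varsigma\le\tau,\qquad \varsigma\ge\tau/2\ \text{ if } s<1,\qquad |g-\mathbb Eu|\le\varsigma/T. \tag{3}$$
If the regressor then receives a residual $a\in[-1,1]$, it appends $(a,sz)$ to its list.

To meet (3), estimate the root mean square of $\langle\theta,z\rangle$ by some $\hat\sigma$ that is between $3/4$ and $3/2$ times the true value. Set $s=\min\{1,3\tau/(4\hat\sigma)\}$, and let $g$ be a sample mean truncated to $[-1/4,1/4]$. By Fact 2.4 and Chebyshev's inequality, this takes polynomial time and fails with any desired inverse polynomial probability.

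**Lemma 5.3.** *Suppose a $\tau$-regressor is updated at most $T$ times, with features satisfying $\|z_t\|_1\le(d+1)/r_J^2$, and that (3) holds each time. For every $\theta$ with $\|\theta\|_\infty\le R-1$, writing $u_t=s_t\langle\theta,z_t\rangle$,*
$$\sum_t\big(a_tu_t-\phi_\tau(u_t)+\tau^2\mathbf 1[s_t<1]\big)\le\sum_t(a_tg_t-5g_t^2)+\Gamma,$$
*where $\Gamma=O(d^2(b+\log d)+d\log T)$.*

*Proof.* Consider one update, with $u$ distributed as in (3). Put $w=au-\beta\min(u^2,\varsigma^2)$. Then $w\ge au-\phi_\tau(u)$, and $|w|\le2|u|$ because $\beta\varsigma\le1$. Hence $e^w\le1+w+2u^2e^{2|u|}$.

Fact 2.4 gives $\mathbb E[u^2e^{2|u|}]=O(\varsigma^2)$ once $\beta$ is large, and also $\mathbb Eu^4=O(\varsigma^4)$. By the Paley–Zygmund inequality, $\mathbb E\min(u^2,\varsigma^2)=\Omega(\varsigma^2)$. None of these constants depends on $\beta$. So for large enough $\beta$,
$$\ln\mathbb Ee^{au-\phi_\tau(u)}\le a\,\mathbb Eu-24\varsigma^2\le ag-5g^2-\tau^2\mathbf 1[s<1]+1/T .$$
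The last step uses (3) and $|g|\le2\varsigma$.

Summed over the updates, the left hand side telescopes to the logarithm of the average of the final $e^\Psi$ over the cube. On a subcube of radius $r_J^2/(2T(d+1))$ around the given $\theta$, we have $\Psi\ge\Psi(\theta)-1$. Its relative volume is $e^{-O(d^2(b+\log d)+d\log T)}$, which gives the claim. ∎

**The Forecaster.** Let $\Delta=1/m$ and $\Delta_k=4^{2^k}\Delta$, so that $\Delta_{k+1}=\Delta_k^2/\Delta$. Let $\tau_k=\Delta_k/(8\beta)$. We keep a $\tau_k$-regressor for each triple $(v,e,k)$, where $v\in\{0,\Delta,\dots,1\}$, $e$ is a node, and $k\ge0$ satisfies $\Delta_k\le1$. Each has a weight, initially $1$. Let $N$ be the total number of triples over all $T$ rounds.

**Algorithm 2: round $t$**

1. Create the new nodes in order of depth. Each new regressor copies the list of the corresponding regressor at its parent. Lists at the root start empty.
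2. Give each existing regressor $(v,e,k)$ the feature $\bar x_t/c_e(x_t)$. For each $v$, let $G_v$ be the weighted sum of the outputs at level $v$.
3. If $G_0\le0$, predict $0$. Otherwise, if $G_1\ge0$, predict $1$. Otherwise find $v$ with $G_v>0\ge G_{v+\Delta}$, and draw $v_t\in\{v,v+\Delta\}$ so that $\mathbb EG_{v_t}=0$.
4. Give each existing regressor at level $v_t$ the residual $y_t-v_t$. Multiply its weight by $1+(y_t-v_t)g-\Delta|g|$, where $g$ is its output.

We set the failure probability of each estimate to $1/(NT^2)$. Rounds from the first failure onward then add at most $1$ to the expected error, and we omit them from all sums below. Whether round $t$ is omitted is determined before $y_t$ is drawn.

### 5.1 Analysis as a Multicalibration Algorithm

Let $S_v=\{t:v_t=v\}$. When $|u|\le\tau$,
$$(y-v)u-\phi_\tau(u)=\frac{(v-y)^2-(v+2\beta u-y)^2}{4\beta}.$$
So the next theorem is a Huber version of the swap regret condition of Globus-Harris et al. (2023).

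**Theorem 5.4.** *There is a random variable $\Gamma'$ with $\mathbb E\Gamma'=\tilde O(d^2b)$ such that the following holds for all $(v,e,k)$ and all $\|\theta\|_\infty\le R-1$. Let $s_t$ be the scale chosen by regressor $(v,e(t),k)$ in round $t$, and let $u_t=s_t\langle\theta,\bar x_t\rangle/c_{e(t)}(x_t)$. Then*
$$\sum_{t\in S_v}\big((y_t-v)u_t-\phi_{\tau_k}(u_t)+\tau_k^2\mathbf 1[s_t<1]\big)\le\Gamma'+\Delta^2|S_v|. \tag{4}$$

*Proof.* Let $W_t$ be the total weight, counting regressors not yet created at weight $1$. In round $t$ it increases by at most $(y_t-v_t)G_{v_t}-\Delta|G_{v_t}|$. This is nonpositive in the first two cases of Step 3. In the third case it is at most $(y_t-v)G_{v_t}$, which has conditional mean zero. So $W_t$ is a positive supermartingale. By Ville's inequality, $Z=\ln\max_tW_t$ satisfies $\mathbb EZ\le1+\ln N$.

Using $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, each update raises the logarithm of a weight by at least $(y_t-v)g-5g^2-\Delta^2$. So over any initial part of a regressor's life, these quantities sum to at most $Z$.

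Because lists are copied, the regressors $(v,e(t),k)$ for $t\in S_v$ together act as a single regressor started from the empty list. Its history consists of initial parts of the lives of at most $J+1$ regressors. Lemma 5.3 now gives (4) with $\Gamma'=\Gamma+(J+1)Z$. ∎

### 5.2 Analysis as a Learning Algorithm

*Proof of Theorem 5.1.* Write $\mathrm{err}_t=|v_t-f^*(x_t)|$ and
$$E_k=\mathbb E\sum_t\mathrm{err}_t\cdot\mathbf 1[\mathrm{err}_t\le\Delta_k].$$
Clearly $E_0\le4\Delta T$. Fix $k$ with $\Delta_k\le1$. We bound $E_{k+1}$ in terms of $E_k$.

For each $v$, apply Theorem 3.2 to $x_1,\dots,x_T$ with value $v$ and width $\Delta_k$, and then apply Lemma 5.2. After rescaling and enlarging $\kappa$, we get a node $e$ and an affine $\ell$ such that $\ell(x_t)/c_{e(t)}(x_t)$ is at least $1$ on high points, at most $-1$ on low points, and at most $\kappa$ in magnitude on near points. Neither $e$ nor $\ell$ is random. Use (4) with $\theta$ equal to $\Delta$ times the coefficient vector of $\ell$.

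Condition on everything up to and including the choice of $v_t$. This replaces $y_t$ by its mean in the $t$-th term of (4).

*Near points.* Here $\mathrm{err}_t\le\Delta_k$ and $|u_t|\le\kappa\Delta$. The term is at least $-\kappa\Delta\,\mathrm{err}_t-O(\Delta^2)$.

*High and low points.* Here $\mathrm{err}_t\ge\Delta_k$, and $u_t$ has the sign of $f^*(x_t)-v$. Both $\Delta$ and $2\beta\tau_k$ are at most $\mathrm{err}_t/4$. So the term is at least
$$\tfrac12\mathrm{err}_t|u_t|+\tau_k^2\mathbf 1[s_t<1]\ge0 .$$
If $s_t=1$, this is at least $\Delta\,\mathrm{err}_t/2$. If $s_t<1$, it is at least $\tau_k^2=\Delta\Delta_{k+1}/(64\beta^2)$. In either case, a round with $\Delta_k<\mathrm{err}_t\le\Delta_{k+1}$ contributes at least $\Delta\,\mathrm{err}_t/(64\beta^2)$.

Summing (4) over the $m+1$ levels and taking expectations gives
$$\frac{\Delta(E_{k+1}-E_k)}{64\beta^2}-\kappa\Delta E_k\le(m+1)\mathbb E\Gamma'+O(\Delta^2T).$$
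Thus $E_{k+1}\le C(E_k+T/m+m^2\mathbb E\Gamma')$ for a constant $C$. The widths grow doubly exponentially, so $\Delta_k>1$ after at most $1+\log_2\log_2m$ steps. At that point $E_k$ is the total error, and the constants have accumulated to only $(\log m)^{O(1)}$.

For the last claim, take $m$ of order $(T/(d^2b))^{1/3}$. If $T=O(d^2b)$, the trivial bound $T$ suffices. ∎

**Corollary 5.5.** *For i.i.d. examples with $b$-bit features, a model $f$ with $\mathbb E|f(x)-f^*(x)|\le\varepsilon$ can be learned in polynomial time from $\tilde O(d^2b/\varepsilon^3)$ examples. For arbitrary features and $L$-Lipschitz $f^*$ with $L\ge2$, $\tilde O(d^2\log L/\varepsilon^3)$ examples and time $\mathrm{poly}(d,\log L,1/\varepsilon)$ suffice. The expectation includes the sample and the coins.*

*Proof.* Apply Theorem 5.1 conditional on the features, and output the prediction rule of a uniformly random round. In the Lipschitz case, first round each coordinate toward zero to $b=\lceil\log_2(LT\sqrt d)\rceil$ bits. The point stays in $K$, and $f^*$ changes by at most $1/T$. ∎

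### 5.3 A Matching Lower Bound

**Theorem 5.6.** *Let $d\ge3$, $T\ge d^2b$ and $b\ge2\log_2(4dT)$. For every online algorithm, efficient or not, there are a nested halfspace function $f^*$ and a fixed sequence of $b$-bit points on which, with Bernoulli labels of mean $f^*(x_t)$, the expected total absolute error is $\Omega((d^2b)^{1/3}T^{2/3})$.*

*Proof.* Put $n=\lfloor(d-1)/2\rfloor$, $b'=\lfloor b/2\rfloor$, $D=nb'$ and $m=\lfloor(T/(nD))^{1/3}\rfloor$. We use points $2^{-b}(z,e,j)$, padded with a zero if necessary. Here $z\in\{0,\dots,2^{b'}-1\}^n$, $e$ is a standard basis vector of $\mathbb R^n$, and $j\in[m]$. Every coordinate is at most $1/d$, so these points lie in $K$.

Let $\mathrm{num}(z)$ be the linear function that reads $z$ as a numeral in base $2^{b'}$. Draw $\theta_{l,i}$ independently and uniformly from $\{0,\dots,2^D-1\}$. For $l\in[m]$, let $H_l$ be the halfspace
$$\Lambda(j-l)+\mathrm{num}(z)-\textstyle\sum_i\theta_{l,i}e_i\ge0 .$$
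For large enough $\Lambda$ these halfspaces are nested on $K$. So $f^*=\frac14+\frac1{2m}\sum_l\mathbf 1_{H_l}$ is a nested halfspace function. At a point whose basis vector has index $i$, its value is
$$\frac14+\frac{j-1+\mathbf 1[\mathrm{num}(z)\ge\theta_{j,i}]}{2m}.$$

For each pair $(j,i)$ in turn, present the $D$ queries of a binary search for $\theta_{j,i}$, repeating each query $m^2$ times. This takes $nDm^3\le T$ rounds. Given the past, the mean at a new query is equally likely to be either of two values in $[1/4,3/4]$ that differ by $1/(2m)$.

The two laws of its $m^2$ labels have KL divergence at most $4/3$. By Pinsker's inequality, their total variation distance is at most $\sqrt{2/3}$. So every one of these rounds has expected error $\Omega(1/m)$, for a total of $\Omega(nDm^2)$. Since $nD=\Theta(d^2b)$, fixing the worst thresholds proves the theorem. ∎

## 6 When Nesting Does Not Imply Efficient Learning

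Lemma 3.3 holds on every compact convex domain. But when the domain has many flat faces, the normalizer can nearly vanish on an unknown face, and one data point does not identify that face. We show that this makes learning hard.

A statistical query algorithm with tolerance $\tau$ (Kearns, 1998) accesses the distribution only by requesting expectations of $[-1,1]$-valued functions of $(x,y)$. Each answer may be wrong by up to $\tau$.

**Theorem 6.1.** *Let $p\in\{1,\infty\}$. Let $k\ge2$ be a power of two, let $n\ge k(8k)^8$, and put $N=\binom nk$. Consider nested halfspace functions with values in $\{0,\frac12,1\}$ on the $\ell_p$ ball, in a suitable dimension $d=\Theta(n)$, with $O(k\log n)$-bit features. No algorithm making at most $N^{1/8}$ statistical queries of tolerance $N^{-1/8}$ outputs a $\frac1{16}(2k)^{-k}$-approximately Bayes optimal model with probability $1/2$ for all such distributions.*

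Taking $k=\Theta(\log n/\log\log n)$ makes the error inverse polynomial and gives $N=d^{\Omega(\log d/\log\log d)}$.

*Proof.* Let $Q$ be the power of two in $[\sqrt N,2\sqrt N)$, and let $q=2Q^2$. For each $S\subseteq[n]$ of size $k$, define a distribution $\mathcal D_S$ as follows.

Draw $z$ uniformly from $\{0,\dots,q-1\}^n$ and $\xi$ uniformly from $\{0,\dots,2Q-1\}$. Put
$$u=\Big(\xi+\sum_{i\in S}z_i\Big)\bmod q,\qquad \chi_i=\mathbf 1[z_i\ge q/(2k)].$$
The feature vector is $x=(z/q,u/q,\chi)\in[0,1]^{2n+1}$. Let $F_S$ be the indicator that $\chi_i=0$ for all $i\in S$. This event has probability $\pi=(2k)^{-k}$. If $F_S=1$, set $y=\mathbf 1[\xi\ge Q]$. Otherwise let $y$ be a fair coin.

*The regression function has nested halfspaces.* Define affine functions of $x$ by
$$\ell=u-\sum_{i\in S}z_i-Q+\tfrac12,\qquad c=\tfrac14+(k+1)q\sum_{i\in S}\chi_i .$$
Let $f^*$ be $1$ where $\ell\ge c$, $0$ where $\ell\le-c$, and $1/2$ elsewhere. Since $c>0$ on the whole cube, $f^*$ is a nested halfspace function there. When $F_S=1$, the sum defining $u$ does not wrap around, so $\ell=\xi-Q+\frac12$ and $f^*=y$. When $F_S=0$, we have $|\ell|<c$. So $f^*$ is the regression function of $\mathcal D_S$.

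For $p=\infty$, map $x$ to $2x-\mathbf 1$. For $p=1$, pad $x$ with zeros to a length $D$ that is the next power of two, and map it to $w=(x,\mathbf 1-x)/D$. Let $I$ index the coordinates of $w$ that hold $\chi_i/D$ for $i\in S$. On the data, $\sum_{i\in S}\chi_i=D(1-\sum_{j\notin I}w_j)$. The right hand side is nonnegative on the whole $\ell_1$ ball, so $c$ again extends to a positive affine function.

*The distributions are nearly uncorrelated.* Let $\mathcal D_0$ make $z$, $u$ and $y$ independent and uniform, and take inner products under $\mathcal D_0$. Put $\xi_S=(u-\sum_{i\in S}z_i)\bmod q$. Let $\sigma$ be $-1$ on $[0,Q)$, $+1$ on $[Q,2Q)$, and $0$ elsewhere. The density of $\mathcal D_S$ relative to $\mathcal D_0$ is $1+g_S+(2y-1)h_S$, where
$$g_S=Q|\sigma(\xi_S)|-1,\qquad h_S=Q\,\sigma(\xi_S)F_S .$$
Both functions have squared norm at most $Q$.

For $S\ne S'$, choose $i\in S\setminus S'$ and $j\in S'\setminus S$. Averaging over $z_i$ shows that $\langle g_S,g_{S'}\rangle=0$.

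As $z_i$ varies, $\sigma(\xi_S)$ is supported on a cyclic window of length $2Q$ and sums to zero. So the average of $h_S$ over $z_i$ vanishes unless this window straddles an endpoint of $[0,q/(2k))$, and it always has magnitude at most $1/2$. Straddling has probability at most $4Q/q=2/Q$ and does not depend on $z_j$. The function $h_{S'}$ does not depend on $z_i$, and the average of $|h_{S'}|$ over $z_j$ is at most $1$. Hence $|\langle h_S,h_{S'}\rangle|\le1/Q$.

The Gram matrix of the functions $g_S+(2y-1)h_S$ therefore has operator norm at most $2Q+N/Q\le5\sqrt N$. It follows that every query $\varphi$ satisfies
$$\sum_S\big(\mathbb E_{\mathcal D_S}\varphi-\mathbb E_{\mathcal D_0}\varphi\big)^2\le5\sqrt N .$$
In particular, the difference exceeds $N^{-1/8}$ in magnitude for at most a $5N^{-1/4}$ fraction of the sets $S$.

*An accurate model would distinguish the distributions.* Fix the algorithm's coins and answer every query according to $\mathcal D_0$. Let $f$ be its output, truncated to $[0,1]$. Consider one further query, $\varphi=(2y-1)(f(x)-\frac12)$, which has mean zero under $\mathcal D_0$.

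For all but a $10N^{-1/8}<1/2$ fraction of the sets $S$, every answer was valid for $\mathcal D_S$, and $\mathbb E_{\mathcal D_S}\varphi\le N^{-1/8}\le(8k)^{-k}<\pi/4$. On the other hand, if $f$ is $(\pi/16)$-approximately Bayes optimal for $\mathcal D_S$, then by Cauchy–Schwarz,
$$\mathbb E_{\mathcal D_S}\varphi=\frac\pi2+\mathbb E[(2f^*-1)(f-f^*)]\ge\frac\pi2-\sqrt{\pi\cdot\frac\pi{16}}=\frac\pi4 .$$
So the algorithm fails for more than half of the sets $S$. Averaging over its coins gives one $S$ on which it fails with probability greater than $1/2$. ∎
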